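# The best possible accuracy of Cressie-Read posterior distributions at location models with corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Cressie-Read empirical likelihood posterior with the parametric posterior in a scalar location model. The density is log-concave, has a bounded score and has at least one corner, as the Laplace density does. We allow any fixed index $\gamma$, any fixed number of unbiased estimating equations with uniformly bounded standardized fifth moments, and any positive working prior. The equations and this prior may depend on $n$, but not on the data. No such choice brings the expected total variation distance below the order $n^{-1/4}$. For the squared Hellinger distance we find the exact local asymptotic minimax constant. The maximum likelihood score misses it by a factor of about two. It is attained by smoothing that score with an explicit kernel at a bandwidth of order $n^{-1/2}$. For location scores of uniformly bounded variation and a common prior, the lower bound $n^{-1/4}$ also holds for the largest coverage error of the posterior quantiles. For the median at the Laplace model we obtain the bias in coverage, which has exact order $n^{-1/2}$ at every level other than $1/2$.

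**1. Introduction.** An empirical likelihood allows a prior to be updated when the information on a parameter consists of estimating equations. Lazar (2003) uses the likelihood of Owen (1988) in this way, and Schennach (2005) uses its exponentially tilted version. Both belong to the family generated by the divergences of Cressie and Read (1984), which is studied by Baggerly (1998).

For smooth equations, higher order properties of these posteriors are derived by Fang and Mukerjee (2006), Chang and Mukerjee (2008) and Zhong and Ghosh (2016). DiCiccio, Hall and Romano (1989) show that empirical and parametric likelihoods which agree at first order need not agree at second order. For non-smooth equations, Chernozhukov and Hong (2003), Yang and He (2012) and Tang and Yang (2022) give Gaussian approximations of quasi-posteriors. Chen and Hall (1993) show that smoothing the quantile score improves the frequentist coverage of empirical likelihood intervals.

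Turbatu (2017) asks which equations and which $\gamma$ best reproduce the underlying parametric posterior. That paper evaluates the empirical posterior quantile under the parametric posterior, and states that the maximum likelihood ($ML$) score gives a bias in coverage of order $O(n^{-1})$. The statement assumes a differentiable score. The leading example of the same paper, however, is the Laplace model, where the $ML$ score is the discontinuous score of the median.

We determine how accurate the Cressie-Read posterior can be at this model and at others like it. Let $X_1,\dots,X_n$ be independent with density $f(x-\theta)$, where $f$ is log-concave and the score $g=-f'/f$ is bounded. Choose the unit of measurement so that the Fisher information is one, and suppose that

$$J=\sum_x f(x)\{g(x+)-g(x-)\}^2>0 .$$

Our main result concerns all systems with a fixed number of unbiased equations and a uniform fifth moment bound. In the local minimax sense of Hájek (1972), the smallest expected squared Hellinger distance between the two posteriors is asymptotically $J\kappa_*/\sqrt n$, where

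$$\kappa_*=\frac1{8\pi}\int_{\mathbb R}\frac{1-k_*(\omega)}{\omega^4}\,d\omega\approx0.0590,\qquad k_*(\omega)=\frac1{e^{\omega^2}-\omega^2}. \tag{1}$$

One equation attains this value, namely the $ML$ score smoothed by the kernel with Fourier transform $k_*$.

The scale $n^{-1/4}$ is familiar from the remainder of Bahadur (1966) and Kiefer (1967). It also underlies the loss of information of the Laplace median computed by Fisher (1934). Those results concern a given statistic, and the posterior approximations above concern given equations. We know of no earlier lower bound over the choice of the equations in this setting.

In section 2 we define the posteriors and the measures of accuracy. In section 3 we compute the accuracy of the $ML$ score and of its smoothed versions. Section 4 contains the lower bounds, and section 5 gives numerical values. The regularity conditions and the proofs of the lemmas are in the Appendix.

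**2. The Cressie-Read posterior distributions.** Fix $\gamma\in\mathbb R$ and an estimating function $\psi(x,\theta)\in\mathbb R^r$. The Cressie-Read weights minimize

$$\frac2{\gamma(\gamma+1)}\sum_{i=1}^n\{(nw_i)^{-\gamma}-1\}\quad\text{subject to}\quad w_i\ge0,\quad\sum_iw_i=1,\quad\sum_iw_i\psi(X_i,\theta)=0,$$

with the usual limits at $\gamma=0$ and $\gamma=-1$. Put $R_\gamma(\theta)=\prod_i nw_i$, and $R_\gamma(\theta)=0$ if no feasible weights have finite divergence.

The empirical posterior $\tilde\Pi_n$ has density proportional to $\tilde\pi(\theta)R_\gamma(\theta)$, where $\tilde\pi$ is a working prior. If this product integrates to zero, we take $\tilde\Pi_n$ to be the working prior. The parametric posterior $\Pi_n$ has density proportional to $\pi(\theta)\prod_if(X_i-\theta)$. We take $\tilde\pi=\pi$ except in Lemma 5 and Theorem 3.

*Definition 1.* Let $\tilde\theta^\alpha$ be the $\alpha$-quantile of $\tilde\Pi_n$. Its coverage is $\rho(\alpha)=\Pi_n(\theta\le\tilde\theta^\alpha)$, and its bias in coverage is $E\rho(\alpha)-\alpha$. We also put

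$$d_\infty=\sup_{0<\alpha<1}|\rho(\alpha)-\alpha|,\qquad d_{TV}=\sup_S|\tilde\Pi_n(S)-\Pi_n(S)|,\qquad d_H^2=\int\Big(\sqrt{d\tilde\Pi_n}-\sqrt{d\Pi_n}\Big)^2 .$$

Thus $d_\infty$ is the Kolmogorov distance between the posteriors, $d_{TV}$ is the largest coverage error of any credible set, and $d_\infty\le d_{TV}\le d_H$.

EXAMPLE 1. For the Laplace density $f(x)=e^{-|x|}/2$ we have $g(x)=\operatorname{sign}(x)$ and $J=2$. With the equation $g(x-\theta)$, the likelihood is the same for every $\gamma$. It vanishes outside the range of the data, and between the order statistics $X_{(j)}$ and $X_{(j+1)}$ it equals

$$R^{(j)}=\Big(\frac n{2j}\Big)^j\Big(\frac n{2(n-j)}\Big)^{n-j}. \tag{2}$$

We use the following deterministic form of the usual quadratic approximation.

LEMMA 1. Let $Y_i=\psi(X_i,\theta)$ and $S=\sum Y_i$, and suppose that $V=\sum Y_iY_i^T$ is nonsingular. Put $T^2=S^TV^{-1}S$ and $\tau^2=\max_iY_i^TV^{-1}Y_i$. Then $R_\gamma(\theta)\le(1+T)e^{-T}$. Moreover, for constants $c,C>0$ depending only on $\gamma$,

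$$|2\log R_\gamma(\theta)+T^2|\le C\tau T^3\qquad\text{whenever }\tau T\le c .$$

*Proof.* See Appendix B.

In the lemmas and proofs the true value is translated to $\theta_0=0$, and we use the following notation.

- We put $\varepsilon=n^{-1/4}$, $\theta=t\varepsilon^2$ and $W_n=[-\log^2n,\log^2n]$.
- The densities of $t$ under $\Pi_n$ and $\tilde\Pi_n$ are $p$ and $q$. The parametric log-likelihood ratio of $t\varepsilon^2$ against $0$ is $\ell_n(t)$.
- We put $\mathbb G_nh=n^{-1/2}\sum\{h(X_i)-Eh(X_i)\}$ and $Z=\mathbb G_ng$. Inner products of functions of an observation are taken in $L^2(f)$.
- The $N(0,\sigma^2)$ density is $\phi_{\sigma^2}$, with $\phi=\phi_1$, and $z_\alpha=\Phi^{-1}(\alpha)$.
- An event has *overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$. A quantity is $\tilde O(x_n)$ if, for some $C$, it is bounded by $x_n\log^Cn$ with overwhelming probability.

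**3. Accuracy of the maximum likelihood score and of its smoothed versions.** We begin with the local behaviour of a score of bounded variation.

LEMMA 2. Assume C.1. Let $\psi_n:\mathbb R\to\mathbb R$ have mean zero under $f$ and uniformly bounded total variation. Put

$$Z^\psi(t)=n^{-1/2}\sum_i\psi_n(X_i-t\varepsilon^2),\qquad\xi^\psi(t)=\varepsilon^{-1}\mathbb G_n\{\psi_n(\cdot-t\varepsilon^2)-\psi_n\}.$$

Then $\sup_{W_n}|\xi^\psi|=\tilde O(1)$ and, for all real $s,t$,

$$Z^\psi(t)=Z^\psi(0)-t\langle\psi_n,g\rangle+\varepsilon\xi^\psi(t)+O(t^2\varepsilon^2),$$

$$E\{\xi^\psi(t)-\xi^\psi(s)\}^2\le C|t-s|,\qquad E\xi^\psi(t)^4\le C(1+t^2).$$

The functions $b^n_t=\varepsilon^{-1}\{g(\cdot-t\varepsilon^2)-g\}$ satisfy $\|b^n_t-b^n_s\|^2\le C|t-s|$ and

$$\|b^n_t-b^n_s\|^2\to J|t-s|,\qquad\langle b^n_t,g\rangle\to0,\qquad\langle b^n_t,1\rangle\to0. \tag{3}$$

*Proof.* See Appendix B.

By a *kernel* we mean a symmetric finite signed measure $K$ of total mass one with $\int y^2|K|(dy)<\infty$. Its Fourier transform is $k(\omega)=\int e^{i\omega y}K(dy)$. The smoothed score is $\psi^K_n(x-\theta)$, where

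$$\psi_n^K(x)=\int g\Big(x-\frac y{\sqrt n}\Big)K(dy)-\mu_n \tag{4}$$

and the constant $\mu_n$ makes the mean zero under $f$. The point mass $K_0$ at zero gives the $ML$ score. Since $k_*$ is an even Schwartz function with $k_*(0)=1$, it is the Fourier transform of a kernel $K_*$.

LEMMA 3. Assume C.1 and C.2. The following expansions hold uniformly for $t\in W_n$.

(a) The mass of $p$ outside $W_n$ is $\tilde O(n^{-1})$, and

$$\ell_n(t)=tZ-\frac{t^2}2+\varepsilon\int_0^t\xi^g(y)\,dy+\tilde O(\varepsilon^2),\qquad p(t)=\phi(t-Z)\{1+\tilde O(\varepsilon)\}.$$

(b) Under C.4, $\log R_\gamma(t\varepsilon^2)=-|Z^\psi(t)|^2/2+\tilde O(\varepsilon^2)$, with $Z^\psi$ defined componentwise.

(c) For the score (4), the mass of $q$ outside $W_n$ is $\tilde O(n^{-1})$, and

$$\frac{q(t)}{p(t)}=1+\varepsilon\{D_n(t)-\bar D_n\}+\tilde O(\varepsilon^2).$$

Here

$$D_n(t)=(t-Z)\int\xi^g(t+y)K(dy)-\int_0^t\xi^g(y)\,dy=\tilde O(1),\qquad\bar D_n=\int_{W_n}D_n(t)\phi(t-Z)\,dt .$$

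*Proof.* See Appendix B.

One quadratic functional governs both the upper and the lower bound. Let $c=(c_t)$ and $a=(a_t)$ be curves in a Hilbert space. Write $\delta=t-s$, $m=(s+t)/2$ and

$$u=\frac\delta2(c_s+c_t)-(a_t-a_s),\qquad v=c_t-c_s,\qquad\mathcal E(c,a;s,t)=\phi_2(\delta)\Big\{\|u\|^2+\frac12\|v\|^2\Big\}.$$

The functional enters through the identities

$$(t-z)c_t-(s-z)c_s-(a_t-a_s)=u-(z-m)v,\qquad\phi(s-z)\phi(t-z)=\phi_2(\delta)\phi_{1/2}(z-m). \tag{5}$$

In $L^2(\mathbb R)$, let $b_t=1_{(-\infty,t)}-1_{(-\infty,0)}$, $A_t=\int_0^tb_y\,dy$ and $c^K_t=\int b_{t+y}K(dy)$. Finally, put

$$\kappa(K)=\kappa_*+\frac1{8\pi}\int_{\mathbb R}\big(1-\omega^2e^{-\omega^2}\big)\frac{\{k(\omega)-k_*(\omega)\}^2}{\omega^2}\,d\omega. \tag{6}$$

LEMMA 4. (a) For every kernel and every $t$, $\int_{\mathbb R}\mathcal E(c^K,A;s,t)\,ds=8\kappa(K)$. Moreover $\kappa(K_0)=5/(24\sqrt\pi)$.

(b) There is an absolute constant $C_0$ with the following property. Let $L\ge1$, let $c:[-L,L]\to L^2(\mathbb R)$ be square integrable, and let $Q$ be an orthogonal projection whose null space has dimension at most $\nu$. Then

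$$\iint_{[-L,L]^2}\mathcal E(c,QA;s,t)\,ds\,dt\ge16L\kappa_*-C_0(\nu+1).$$

*Proof.* See Appendix C.

THEOREM 1. Assume C.1 and C.2. For every $\gamma$ and every kernel $K$, the posterior based on (4) satisfies

$$\sqrt n\,E_\theta d_H^2\to J\kappa(K),$$

uniformly for $\theta$ in compact sets. The limit is $5J/(24\sqrt\pi)$ for the $ML$ score. Its minimum over kernels is $J\kappa_*$, attained only at $K_*$.

*Proof.* By Lemma 3,

$$\varepsilon^{-2}d_H^2=\frac18\iint_{W_n^2}\{D_n(t)-D_n(s)\}^2\phi(s-Z)\phi(t-Z)\,ds\,dt+\tilde O(\varepsilon).$$

The left side and the integral are always bounded by a power of $n$. We may therefore take expectations with an error $o(1)$.

Fix $s,t$. The linear functionals of $\xi^g$ in $D_n(s)$ and $D_n(t)$ are sums of independent centred terms of size $O(\varepsilon)$. By (3) and Lindeberg's theorem, they converge jointly with $Z$. The limit is obtained by replacing $\xi^g$ with $\sqrt J$ times a two-sided Brownian motion, independent of $Z\sim N(0,1)$.

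The fourth moment bound of Lemma 2 gives uniform integrability. Since $Z$ is uniformly sub-Gaussian, that bound and the Cauchy-Schwarz inequality also dominate the expected integrand by $Ce^{-c(s^2+t^2)}$. By (5), the limit is

$$\frac J8\int\phi(z)\iint\|u-(z-m)v\|^2\phi_2(\delta)\phi_{1/2}(z-m)\,dm\,d\delta\,dz,$$

where $u,v$ are formed from $c^K$ and $A$. For fixed $\delta$, a change of $m$ translates both $u$ and $v$, so their inner products do not depend on $m$. Integration in $m$ and Lemma 4(a) give $J\kappa(K)$.

A change of the true value only translates the prior, so the convergence is uniform on compact sets. The last assertion follows from (6), because $\omega^2e^{-\omega^2}<1$. ∎

Errors of order $n^{-1/4}$ could still cancel in repeated sampling and leave a bias of order $n^{-1}$. The next result shows that this does not happen in Example 1.

THEOREM 2. At the Laplace model, with the score of the median, any $\gamma$ and any prior satisfying C.2, we have for each $\theta_0$ and each $\alpha\in(0,1)$

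$$E_{\theta_0}\rho(\alpha)=\alpha+\frac{(2\alpha-1)\phi(z_\alpha)}{\sqrt n}+O(n^{-3/4}\log^Cn).$$

*Proof.* We first pass to the flat prior, with posterior densities $p^\circ$ and $q^\circ$. Lemma 3 remains valid for them. Indeed, its tail bounds still integrate to $\tilde O(n^{-1})$, because $\ell_n$ is concave and $R_\gamma$ vanishes outside the range of the data, which has length $\tilde O(1)$.

On $W_n$ we have $q^\circ/p^\circ=1+\tilde O(\varepsilon)$ and $\pi(t\varepsilon^2)/\pi(0)=1+\tilde O(\varepsilon^2)$. Hence

$$\|q-q^\circ\|_1=\tilde O(\varepsilon^2),\qquad\|(p-q)-(p^\circ-q^\circ)\|_1=\tilde O(\varepsilon^3).$$

The $\alpha$-quantiles of $q$ and $q^\circ$ differ by $\tilde O(\varepsilon^2)$, since both densities are $\phi(t-Z)\{1+\tilde O(\varepsilon)\}$ on $W_n$. Now $\rho(\alpha)-\alpha$ is the integral of $p-q$ up to the quantile of $q$. The change of prior therefore alters it by $\tilde O(\varepsilon^3)$.

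Under the flat prior, $\tilde\theta^\alpha$ is translation equivariant. The parametric posterior law of $X_1-\theta$ is then the conditional sampling law of $X_1-\theta_0$ given the differences $X_i-X_1$ (Pitman, 1939). It follows that

$$E\rho(\alpha)=\Pr(0\le\tilde\theta^\alpha)=\Pr(U\le\alpha),\qquad U=\int_{-\infty}^0q^\circ(t)\,dt .$$

Let $N$ be the number of negative observations, and put $\beta_j=\Pr(N=j)=\binom nj2^{-n}$. We apply the representation of exponential spacings (Rényi, 1953) on each side of zero. For $0<N<n$ it gives $U=S_-/(S_-+S_+)$, with

$$S_-=\sum_{j=1}^NR^{(j)}\frac{E_j}j,\qquad S_+=\sum_{j=N}^{n-1}R^{(j)}\frac{E'_j}{n-j}.$$

Here the $E_j,E_j'$ are independent standard exponentials, independent of $N$. We compare $U$ with

$$U'=\frac{S'_-}{S'_-+S'_+},\qquad S_-'=\sum_{j=0}^N\beta_jE_j,\qquad S'_+=\sum_{j=N}^n\beta_jE_j'.$$

The variable $U'$ is exactly uniform, by the size-biasing argument of the waiting time paradox. Take independent standard exponentials $x_0,\dots,x_n$ and join intervals of lengths $\beta_jx_j$ in order. Weight their law by the total length, which has mean one, and choose a uniform point in the union. The point falls in piece $j$ and divides it into lengths $\beta_jx$ and $\beta_jx'$ with joint density $\beta_je^{-x-x'}\prod_{i\ne j}e^{-x_i}$. Its relative position is uniform and, by this formula, has the law of $U'$.

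Put $y_j=(2j-n)/\sqrt n$. Terms with $|y_j|>\log n$ are negligible, because $\beta_j\le R^{(j)}\le e^{-y_j^2/2}$. For the other terms, (2) and Stirling's formula give, with a common constant $C_n$,

$$\frac{R^{(j)}}j=C_n\beta_j\{1-y_j\varepsilon^2+\tilde O(\varepsilon^4)\},\qquad\frac{R^{(j)}}{n-j}=C_n\beta_j\{1+y_j\varepsilon^2+\tilde O(\varepsilon^4)\}.$$

We apply Bernstein's inequality given $N$, together with the local limit theorem for $\beta_j$. Up to errors $\tilde O(\varepsilon)$, this gives

$$S'_-=\Phi(y_N),\qquad S'_+=1-\Phi(y_N),\qquad-\sum_{j\le N}\beta_jy_jE_j=\sum_{j\ge N}\beta_jy_jE_j'=\phi(y_N).$$

Hence $S_\pm/C_n=S'_\pm+\varepsilon^2\phi(y_N)+\tilde O(\varepsilon^3)$, and

$$U=U'-\varepsilon^2(2U'-1)\phi(y_N)+\tilde O(\varepsilon^3),\qquad U'=\Phi(y_N)+\tilde O(\varepsilon).$$

If $|U'-\alpha|>\varepsilon$, these expansions put $U$ and $U'$ on the same side of $\alpha$. Otherwise $y_N=z_\alpha+\tilde O(\varepsilon)$, so that $U=U'-\varepsilon^2(2\alpha-1)\phi(z_\alpha)+\tilde O(\varepsilon^3)$. The uniformity of $U'$ completes the proof. ∎

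**4. Lower bounds over the choice of the estimating equations.** We now allow any sequence of equations and working priors satisfying C.3. The equations may be over-identified. They need not be continuous in either argument, nor be functions of $x-\theta$.

To remove the normalizing constants, we compare the posteriors at two points. Let

$$\Delta_n(s,t)=\log\frac{q(t)p(s)}{p(t)q(s)},$$

with the value $\infty$ if $q(s)=0$. For $L\ge1$ and $L'=L+\sqrt L$, put

$$w_{st}(z)=\phi(s-z)\phi(t-z)\int_{-L'}^{L'}e^{\vartheta z-\vartheta^2/2}d\vartheta,$$

$$\Lambda_n(M)=\iint_{[-L,L]^2}E_0\big[w_{st}(Z)\min\{M,\varepsilon^{-2}\Delta_n(s,t)^2\}\big]\,ds\,dt .$$

LEMMA 5. Assume C.1 - C.3. There are positive numbers $\chi_L$, tending to one as $L\to\infty$, such that along every subsequence of sample sizes

$$\lim_{M\to\infty}\limsup_n\Lambda_n(M)\ge\chi_LJ\{16L\kappa_*-C_0(r+2)\}.$$

In particular, for large $L$ there is no subsequence along which $\Delta_n/\varepsilon\to0$ in the product of the sampling law and Lebesgue measure on $[-L,L]^2$.

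*Proof.* See Appendix D.

THEOREM 3. Assume C.1 and C.2. For every $\gamma$, every $\theta_0$ and every sequence of equations and working priors satisfying C.3,

$$\liminf_{n\to\infty}n^{1/4}E_{\theta_0}d_{TV}>0 \tag{7}$$

and

$$\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le L/\sqrt n}\sqrt n\,E_\theta d_H^2\ge J\kappa_*. \tag{8}$$

Equality holds in (8) for the single equation $\psi_n^{K_*}$ with the prior $\pi$.

*Proof.* Suppose that $E_0d_{TV}=o(\varepsilon)$ along a subsequence. By Lemma 3(a), $p$ is bounded away from zero on $[-L,L]$ in probability. Hence $\int_{-L}^L|q/p-1|\,dt=o_p(\varepsilon)$ for every $L$. Then $\Delta_n/\varepsilon\to0$ in measure, contrary to Lemma 5. This proves (7).

For (8), fix $L$. Take a subsequence along which $\sup_{|\vartheta|\le L'}\varepsilon^{-2}E_{\vartheta\varepsilon^2}d_H^2$ tends to its lower limit $\mathcal R$, which we may assume finite. We have

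$$\iint\Big\{\sqrt{p(s)q(t)}-\sqrt{p(t)q(s)}\Big\}^2ds\,dt=2-2\Big(\int\sqrt{pq}\Big)^2\le2d_H^2 .$$

Where $q(s)>0$, the integrand equals $p(t)q(s)(e^{\Delta_n/2}-1)^2$. For fixed $M$ it follows that

$$8\varepsilon^{-2}d_H^2\ge\{1-o(1)\}\iint_{[-L,L]^2}p(t)q(s)\min\{M,\varepsilon^{-2}\Delta_n^2\}\,ds\,dt .$$

Take expectations under $\vartheta\varepsilon^2$ and integrate over $|\vartheta|\le L'$. We make three replacements on the right, each at a cost $o(1)$.

First, we replace $q(s)$ by $p(s)$, which changes the double integral by at most $2Md_H$. Second, we replace the likelihood ratio $e^{\ell_n(\vartheta)}$ by $e^{\vartheta Z-\vartheta^2/2}$. Their difference tends to zero in probability under $\theta_0=0$, and both have bounded second moments because $g$ is bounded. Third, we replace $p$ by $\phi(\cdot-Z)$, using Lemma 3(a).

We obtain $16L'\mathcal R\ge\limsup_n\Lambda_n(M)$ for every $M$. Lemma 5 gives (8), since $L'/L\to1$.

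After division by its standard deviation, which leaves $R_\gamma$ unchanged, $\psi_n^{K_*}$ satisfies C.3 for large $n$. Theorem 1 gives the equality. ∎

For location scores of bounded variation, the error can already be seen in the posterior quantiles.

THEOREM 4. Assume C.1, C.2 and C.4. For every $\gamma$ and every $\theta_0$,

$$\liminf_{n\to\infty}n^{1/4}E_{\theta_0}\sup_{0<\alpha<1}|\rho(\alpha)-\alpha|>0 .$$

The order $n^{-1/4}$ is attained by every score (4), including the $ML$ score.

*Proof.* The last statement follows from Theorem 1 and $d_\infty\le d_H$. For the first, suppose that $E_0d_\infty=o(\varepsilon)$ along a subsequence, and fix a large $L$. By Lemmas 2 and 3, uniformly on $[-L,L]$,

$$\log\frac{q(t)}{p(t)}=\varepsilon\{\Upsilon_n(t)+\zeta_n(t)\}+\tilde O(\varepsilon^2).$$

Here $\Upsilon_n$ is a random polynomial of degree at most two, which absorbs the normalizing constants, and

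$$\zeta_n(t)=-\{Z^\psi(0)-t\langle\psi_n,g\rangle\}^T\xi^\psi(t)-\int_0^t\xi^g(y)\,dy=\tilde O(1).$$

On each fixed subinterval $S$, the $p$-weighted average of $q/p$ is $1+o_p(\varepsilon)$. By the mean value theorem, $\Upsilon_n$ is $O_p(\log^Cn)$ at some point of $S$. Interpolation at points of three separated subintervals extends this bound to all of $[-L,L]$. We may therefore linearize the exponential. With $y_n=\Upsilon_n+\zeta_n$, we obtain

$$\int_Sy_n(t)\phi(t-Z)\,dt=o_p(1)\qquad\text{for each fixed subinterval }S. \tag{9}$$

Since $\int_{-L}^L|\zeta_n|=O_p(1)$, the same interpolation applied to (9) shows that $\Upsilon_n$ has coefficients $O_p(1)$.

Now partition $[-L,L]$ into intervals $S$ of equal length $\eta\le1$. The increment bound of Lemma 2 gives

$$\sum_S\eta^{-1}\iint_{S^2}|y_n(t)-y_n(s)|\,ds\,dt=O_p(\eta^{1/2}),$$

uniformly in $\eta$. With (9), this yields $\int_{-L}^L|y_n|=O_p(\eta^{1/2})+o_p(1)$. As $\eta$ is arbitrarily small, $\Delta_n/\varepsilon\to0$ in measure. Since C.4 implies C.3, this contradicts Lemma 5. ∎

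REMARK 1. The proof of Theorem 3 uses the Cressie-Read weights only through the expansion (11) below. The bounds therefore hold for any pseudo-likelihood with that expansion and a proper posterior. An example is the efficiently weighted quadratic criterion of Chernozhukov and Hong (2003).

REMARK 2. Theorem 4 concerns the largest error over all levels, and makes no claim about equations designed for one prescribed level. The lower bounds do not cover a number of equations that grows with $n$, or equations and priors chosen from the data.

**5. Numerical values.**

EXAMPLE 1 (continued). At the Laplace model, Huber's score with threshold $c/\sqrt n$ is proportional to (4) with $K$ uniform on $[-c,c]$. Thus $k(\omega)=\sin(c\omega)/(c\omega)$. Table 1 is obtained by quadrature of (1) and (6). The median has about twice the minimal risk, while Huber's score with threshold $1.6/\sqrt n$ is within three percent of it.

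*Table 1. Limit of $\sqrt n\,E d_H^2$ at the Laplace model, for every $\gamma$.*

| Median | Huber, threshold $1.6/\sqrt n$ | Kernel $K_*$ (the lower bound) |
|:-:|:-:|:-:|
| 0.235 | 0.121 | 0.118 |

The first order formula of Turbatu (2017, Theorem 2) assigns no bias to the median, which is efficient here. Table 2 sets the term from our Theorem 2 beside the simulation reported in that paper. The reported figures are medians of 80 replications, whereas our term is an asymptotic mean, so the comparison is only indicative.

*Table 2. Bias in coverage for the median with $n=110$, in units of $10^{-2}$.*

| $\alpha$ | 0.25 | 0.50 | 0.75 | 0.95 | 0.99 |
|:--|:-:|:-:|:-:|:-:|:-:|
| $(2\alpha-1)\phi(z_\alpha)/\sqrt n$ | −1.51 | 0 | 1.51 | 0.89 | 0.25 |
| Turbatu (2017, Table 1) | −1.57 | −1.07 | 1.78 | 1.57 | 0.57 |

**6. Appendix.**

**A. Regularity conditions**

C.1. The density $f$ is positive and log-concave on $\mathbb R$. Its score $g=-f'/f$, taken right-continuous, is bounded and has at least one jump. The Fisher information $I=\int g^2f$ equals one. (The last requirement is a choice of units. In general, replace $J$ by $JI^{-3/2}$ and the bandwidth $n^{-1/2}$ by $(nI)^{-1/2}$.)

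C.2. The prior $\pi$ is a fixed, positive, locally Lipschitz probability density.

C.3. The functions $\psi_n:\mathbb R^2\to\mathbb R^r$ are measurable and non-random. For fixed $r$ and $B$, and for all $n$ and $\theta$,

$$E_\theta\psi_n(X,\theta)=0,\qquad E_\theta\psi_n(X,\theta)\psi_n(X,\theta)^T=I_r,\qquad E_\theta|\psi_n(X,\theta)|^5\le B .$$

The working priors $\tilde\pi_n$ are positive, non-random probability densities. (Any nonsingular covariance can be standardized without changing $R_\gamma$. The conditions on $\psi_n$ are thus uniform versions of the unbiasedness and moment conditions in C.1, C.2 and C.10 of Turbatu, 2017.)

C.4. The estimating functions are non-random and have the form $\psi_n(x-\theta)\in\mathbb R^r$, with $r$ fixed. They have mean zero and identity covariance under $f$, and their components have total variation bounded uniformly in $n$. In particular, they are uniformly bounded.

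**B. Proofs of LEMMAS 1 - 3.**

*Lemma 1.* By linear invariance, assume $V=I_r$. Then $\|(\lambda^TY_i)_i\|_2=|\lambda|$ and $|\sum y_iY_i|\le\|y\|_2$.

If $R_\gamma>0$, put $y_i=nw_i-1$ and $H(y)=y-\log(1+y)$. The constraints give $-\log R_\gamma=\sum H(y_i)$ and $T=|\sum y_iY_i|\le\|y\|_2$. We have $H(y)\ge H(|y|)$. Also, $x\mapsto H(\sqrt x)$ is increasing, concave and zero at zero, hence subadditive. Thus $-\log R_\gamma\ge H(T)$, which is the first claim.

Let $G(x)=\{1+(\gamma+1)x\}^{-1/(\gamma+1)}$, with $G(x)=e^{-x}$ for $\gamma=-1$. Near zero, $G(x)=1-x+O(x^2)$. The equation $\sum G(\lambda^TY_i)Y_i=0$ can be written as

$$\lambda=S+\sum_i\{G(\lambda^TY_i)-1+\lambda^TY_i\}Y_i .$$

For $|\lambda|\le2T$ and small $\tau T$, the last sum has norm at most $C\tau T^2\le T$. Brouwer's theorem gives a solution in this ball.

At the solution, $G_i=G(\lambda^TY_i)$ satisfies $\|(G_i-1+S^TY_i)_i\|_2\le C\tau T^2$ and $\max|G_i-1|\le C\tau T$. Since $\tau^2\ge1/n$, the average $\bar G$ satisfies $\sqrt n|\bar G-1|\le C\tau T^2$.

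The weights $nw_i=G_i/\bar G$ are feasible and satisfy the Lagrange conditions of a strictly convex problem. They are therefore the Cressie-Read weights. For them, $\|y\|_2=T\{1+O(\tau T)\}$ and $\max|y_i|=O(\tau T)$. The second claim follows from $H(y)=y^2/2+O(|y|^3)$. ∎

*Lemma 2.* A function $h$ of total variation $B$ satisfies

$$\int|h(x-y)-h(x)|\,dx\le B|y|. \tag{10}$$

The function $f'=-gf$ has bounded variation. Hence $y\mapsto\int\psi_n(x)f(x+y)\,dx$ has a uniformly Lipschitz derivative, equal to $-\langle\psi_n,g\rangle$ at zero. This gives the expansion of $Z^\psi$.

By (10), the second and fourth moments of $\psi_n(X-t\varepsilon^2)-\psi_n(X-s\varepsilon^2)$ are at most $C\varepsilon^2|t-s|$. The moment bounds follow. Inequality (10) also gives the last two limits in (3).

For the supremum, write $\psi_n$ as a difference of two uniformly bounded monotone functions and treat each separately. Bernstein's inequality bounds $\xi$ by $\log^3n$, with overwhelming probability, on a grid of mesh at most $\varepsilon^2$ in $W_n$. Between grid points, monotonicity and (10) add at most $C\varepsilon$.

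Finally, for $s<t$,

$$\|b^n_t-b^n_s\|^2=\iint\Big[\varepsilon^{-2}\int1\{x-t\varepsilon^2<y,y'\le x-s\varepsilon^2\}f(x)\,dx\Big]dg(y)\,dg(y').$$

The bracket is at most $(t-s)\sup f$ and tends to $(t-s)f(y)1\{y=y'\}$. Dominated convergence gives the first limit in (3). ∎

*Lemma 3.* For a function $h$ of total variation $B$, integration by parts gives $|\mathbb G_nh|\le B\sqrt n\sup|F_n-F|$, where $F_n$ and $F$ are the empirical and true distribution functions. By the Dvoretzky-Kiefer-Wolfowitz inequality, this is at most $\log n$ with overwhelming probability, simultaneously for all such $h$. In particular $|Z|\le\log n$. We work on this event.

(a) The expansion follows from $\ell_n(t)=\int_0^tZ^g(y)\,dy$ and Lemma 2. By concavity, $\ell_n\le-\frac14\log^4n$ outside $W_n$. The prior is integrable, and $\pi(t\varepsilon^2)=\pi(0)\{1+\tilde O(\varepsilon^2)\}$ on $W_n$. Normalization gives the claims on $p$.

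(b) Products of components of $\psi_n$ have uniformly bounded variation. By the first paragraph and (10), $V/n=I_r+\tilde O(\varepsilon^2)$ on $W_n$. Apply Lemma 1 with $T=\tilde O(1)$ and $\tau=\tilde O(\varepsilon^2)$.

(c) The symmetry of $K$ and Lemma 2 give $\mu_n=O(\varepsilon^4)$. By (10), $E|(\psi_n^K-g)(X-\theta)|=O(\varepsilon^2)$ uniformly in $\theta$. Thus $\psi_n^K$ has variance $1+O(\varepsilon^2)$, and (b) applies after standardization. Lemma 2, applied to $g$, gives

$$Z^\psi(t)=Z-t+\varepsilon\int\xi^g(t+y)K(dy)+O\{(1+t^2)\varepsilon^2\}.$$

The integral equals $\xi^\psi(t)+\varepsilon^{-1}\mathbb G_n(\psi^K_n-g)$. It is $\tilde O(1)$ on $W_n$, by Lemma 2 and Bernstein's inequality. Hence

$$\log R_\gamma(t\varepsilon^2)-\ell_n(t)=-Z^2/2+\varepsilon D_n(t)+\tilde O(\varepsilon^2).$$

Outside $W_n$, the monotonicity of $EZ^g(t)$ gives $|EZ^\psi(t)|\ge\log^2n-C$. By the first paragraph and the boundedness of $\psi_n^K$, we have $T\ge c\log^2n$ there. Lemma 1 then gives $R_\gamma\le e^{-c'\log^2n}$. Normalization completes the proof. ∎

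**C. Proof of LEMMA 4.** The Fourier transform of $b_t$ is $(e^{i\omega t}-1)/(i\omega)$. For the curves $c^K$ and $A$ we obtain

$$\hat u=\frac{e^{i\omega m}}{i\omega}\Big\{\delta k\cos\frac{\omega\delta}2-\frac2\omega\sin\frac{\omega\delta}2\Big\},\qquad\hat v=\frac{e^{i\omega m}}{i\omega}\,2ik\sin\frac{\omega\delta}2 .$$

For $\delta\sim N(0,2)$,

$$E\cos\omega\delta=e^{-\omega^2},\qquad E\,\delta\sin\omega\delta=2\omega e^{-\omega^2},\qquad E\,\delta^2\cos\omega\delta=(2-4\omega^2)e^{-\omega^2}.$$

Plancherel's theorem now gives

$$\int\mathcal E(c^K,A;s,t)\,ds=\frac1\pi\int\Big\{(1-\omega^2e^{-\omega^2})k^2-2e^{-\omega^2}k+\frac{1-e^{-\omega^2}}{\omega^2}\Big\}\frac{d\omega}{\omega^2}.$$

The expression in braces equals $(1-\omega^2e^{-\omega^2})(k-k_*)^2+(1-k_*)/\omega^2$, so the right side is $8\kappa(K)$. For $k=1$ the integrand is

$$\frac{1-e^{-\omega^2}}{\omega^2}+\frac{1-(1+\omega^2)e^{-\omega^2}}{\omega^4}-e^{-\omega^2}.$$

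Its integral is $2\sqrt\pi+\frac23\sqrt\pi-\sqrt\pi=\frac53\sqrt\pi$. This proves (a).

For (b), let $u,v$ correspond to $c^*=c^{K_*}$ and $A$, and put $\Xi(s,t)=\phi_2(\delta)(\delta u+v)$. The same three expectations show that $\int_{\mathbb R}\Xi(s,t)\,ds$ has Fourier transform

$$\frac{2e^{i\omega t}}{i\omega}\big\{(1-\omega^2e^{-\omega^2})k_*-e^{-\omega^2}\big\}=0 .$$

The norms of $u$ and $v$ grow at most polynomially in $\delta$. Therefore $\Xi_L(t)=\int_{-L}^L\Xi\,ds=-\int_{|s|>L}\Xi\,ds$ satisfies $\int_{-L}^L\|\Xi_L\|^2dt\le C$, uniformly in $L$.

Write $c=Qc^*+d$, and take all integrals over $[-L,L]$. Expanding the squares and using the symmetry in $s,t$, we get

$$\iint\mathcal E(c,QA)=\iint\mathcal E(Qc^*,QA)+2\int\langle Q\Xi_L(t),d_t\rangle\,dt+\iint\mathcal E(d,0).$$

By the parallelogram identity, $\mathcal E(d,0)\ge\frac12\phi_2(\delta)\min(\delta^2,2)(\|d_s\|^2+\|d_t\|^2)$. For $L\ge1$, the last term is thus at least an absolute positive multiple of $\int\|d_t\|^2dt$. By the Cauchy-Schwarz inequality, the last two terms together are at least $-C$.

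By (a) and the Gaussian decay in $\delta$, $\iint\mathcal E(c^*,A)\ge16L\kappa_*-C$. Applying $Q$ subtracts at most $\nu$ terms of the form

$$\iint\phi_2(\delta)\Big\{\langle u,h\rangle^2+\frac12\langle v,h\rangle^2\Big\}\,ds\,dt,\qquad\|h\|=1 .$$

For fixed $\delta$, Plancherel's theorem gives $\int_{\mathbb R}\langle u,h\rangle^2dm\le\sup_\omega|\hat u|^2$, and likewise for $v$. The explicit transforms satisfy $|\hat u|\le C(1+|\delta|^3)$ and $|\hat v|\le|\delta|$. Each subtracted term is therefore bounded by an absolute constant, which proves (b). ∎

**D. Proof of LEMMA 5.** Fix $L$ and the subsequence. Let $\Lambda$ be the left side of the claimed inequality, which we may assume finite. Throughout, $s,t\in[-L,L]$, and constants may depend on $L,r,B,\gamma$ and $f$.

*Step 1: a quadratic representation.* Define $h_t$ and $a_t$ by

$$h_t=\varepsilon^{-2}\Big\{\frac{f(\cdot-t\varepsilon^2)}f-1\Big\}=tg+\varepsilon a_t .$$

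The function $h_t$ is centred and uniformly bounded. Since $\log\{f(x-t\varepsilon^2)/f(x)\}=\varepsilon^2\int_0^tg(x-y\varepsilon^2)\,dy$, we have

$$a_t=\int_0^tb^n_y\,dy+O(\varepsilon),\qquad\ell_n(t)=\mathbb G_nh_t-\tfrac12\|h_t\|^2+O_p(\varepsilon^2),$$

where the first remainder is uniform in $x$ and $t$. In particular $\|a_t\|\le C$.

Write $\psi_t=\psi_n(\cdot,t\varepsilon^2)$. Under $f$ it has bounded fifth moments and covariance $I_r+O(\varepsilon^2)$. By unbiasedness, its mean is exactly $-\varepsilon^2\langle\psi_t,h_t\rangle$. In Lemma 1 we therefore have $T=O_p(1)$, $V/n=I_r+O_p(\varepsilon^2)$ and $\tau=O_p(n^{-3/10})$. For each $t$ it follows that

$$-2\log R_\gamma(t\varepsilon^2)=\Big|n^{-1/2}\sum_i\psi_t(X_i)\Big|^2+o_p(\varepsilon). \tag{11}$$

By Fubini's theorem, the normalizing constant of $\tilde\Pi_n$ is then positive with probability tending to one.

Let $\bar\psi_{t1},\dots,\bar\psi_{tr}$ be the components of $\psi_t$ after centring and standardizing under $f$. Let $P_t$ be the orthogonal projection on their span in $L^2(f)$, and put $Q_t=1-P_t$. The right side of (11) equals $\sum_j(\mathbb G_n\bar\psi_{tj}-\langle\bar\psi_{tj},h_t\rangle)^2+o_p(\varepsilon)$. Consequently

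$$\Delta_n(s,t)=C_n(s,t)-\frac12\sum_j\{(\mathbb G_n\bar\psi_{tj})^2-(\mathbb G_n\bar\psi_{sj})^2\}-\mathbb G_n(Q_th_t-Q_sh_s)+o_p(\varepsilon). \tag{12}$$

The number $C_n(s,t)$ is non-random and contains the contributions of both priors.

*Step 2: Gaussian replacement.* Let $\mathbb G$ be a centred Gaussian process on $L^2(f)$ whose covariance is the inner product. Let $\Delta'_n$ be the right side of (12), without the remainder and with $\mathbb G$ in place of $\mathbb G_n$. We claim that replacing $(Z,\Delta_n)$ by $(\mathbb Gg,\Delta_n')$ changes $\Lambda_n(M)$ by $o(1)$. By dominated convergence it suffices to fix $s,t$, and we may pass to further subsequences.

The vector $\Psi=(g,h_s,h_t,\bar\psi_s,\bar\psi_t)$ has $2r+3$ centred components with bounded fifth moments. Apart from $C_n$ and the remainder, (12) is a quadratic polynomial in $\mathbb G_n\Psi$ with bounded coefficients. Rotate $\Psi$ to its principal components, with standard deviations $\sigma_j$. We may assume that each $\sigma_j/\varepsilon$ either tends to zero or stays bounded away from zero.

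Deleting the components of the first kind changes the polynomial and $Z$ by $o_p(\varepsilon)$, for both $\mathbb G_n$ and $\mathbb G$. For a component of the second kind, the Lyapunov ratio is at most

$$Cn^{-3/2}\varepsilon^{-5}=Cn^{-1/4}\to0 .$$

The standardized sums of these components thus converge jointly to independent standard normal variables.

Up to $o_p(1)$, both $\Delta_n/\varepsilon$ and $\Delta'_n/\varepsilon$ are given by the same polynomial of degree at most two in their standardized variables. Likewise, $Z$ and $\mathbb Gg$ are given by the same linear form, whose coefficients we may assume to converge.

If the coefficients of the polynomial converge along a subsequence, the two pairs have the same limit law. Otherwise the norm of the coefficients tends to infinity, and after division by that norm the polynomial has a nonzero subsequential limit. A nonzero polynomial vanishes with Gaussian probability zero. Both truncated squares then tend to $M$ in probability. In either case the claim follows.

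*Step 3: the truncation.* The variable $Y=\Delta_n'/\varepsilon$ is a polynomial of degree at most two in $2r+3$ independent standard normal variables, the first being $\mathbb Gg$. For every $M'$ there is an $M$ such that, for all such polynomials and all $s,t$,

$$E[w_{st}(\mathbb Gg)\min(M,Y^2)]\ge\min\{M',E[w_{st}(\mathbb Gg)Y^2]\}-1/M'.$$

Otherwise, take counterexamples with $M\to\infty$ and $(s,t)$ convergent. If their coefficients have a convergent subsequence, dominated convergence gives a contradiction. If not, the left side tends to infinity by the normalization used in Step 2, which is again a contradiction.

Put $V_n(s,t)=\varepsilon^{-2}E[w_{st}(\mathbb Gg)\Delta_n'^2]$. By Step 2 and a diagonal argument, there are $M_n\to\infty$ with $M_n\le\log n$ and

$$\limsup_n\iint\min(M_n,V_n)\,ds\,dt\le\Lambda. \tag{13}$$

*Step 4: the projections are nearly constant.* Let

$$N(s,t)=\varepsilon^{-1}\{\|P_t-P_s\|+\|Q_th_t-Q_sh_s\|\}.$$

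The weights $w_{st}(z)$ are positive and jointly continuous, and all norms on our finite-dimensional space of polynomials are equivalent. Hence (12) gives $N^2\le CV_n$.

By (13) and Fubini's theorem, there is a point $s_0=s_0(n)$ with $\int\min\{M_n,N(s_0,t)^2\}\,dt\le C$. Let

$$\mathcal T_n=\{t\in[-L,L]:N(s_0,t)\le M_n^{1/4}\}.$$

Its complement in $[-L,L]$ has measure $o(1)$, and $\int_{\mathcal T_n}N(s_0,t)^2dt\le C$.

Define $c_t=-Q_tg/\varepsilon$. Then $\|c_t-c_{s_0}\|\le N(s_0,t)$. Moreover $Q_th_t/\varepsilon=-tc_t+Q_ta_t$, which implies

$$|t-s_0|\,\|c_{s_0}\|\le(1+L)N(s_0,t)+C .$$

Integration over $\mathcal T_n$ shows that $\|c_{s_0}\|\le C$. Therefore

$$\int_{\mathcal T_n}\|c_t\|^2dt\le C,\qquad\sup_{\mathcal T_n}\|c_t\|^2\le CM_n^{1/2}. \tag{14}$$

*Step 5: reduction to Lemma 4.* Condition on $\mathbb Gg=z$, and regard $\Delta_n'/\varepsilon$ as a polynomial in the Gaussian coordinates orthogonal to $g$. By (12), its linear coefficient is the projection on $g^\perp$ of

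$$x_{st}(z)=(t-z)c_t-(s-z)c_s-(Q_ta_t-Q_sa_s).$$

The linear part is odd, so it is orthogonal to the constant and quadratic parts.

Let $Q$ be the projection on the orthogonal complement of the space spanned by $g$ and the range of $P_{s_0}$. Its null space has dimension at most $r+1$, and

$$V_n(s,t)\ge U_n(s,t):=\int\phi(z)w_{st}(z)\|Qx_{st}(z)\|^2dz .$$

By (14), $U_n\le M_n$ on $\mathcal T_n^2$ for large $n$. Thus (13) gives $\iint_{\mathcal T_n^2}U_n\le\Lambda+o(1)$.

Since $|m|\le L$ and $L'=L+\sqrt L$, the second identity in (5) gives

$$\phi(z)w_{st}(z)\ge\phi_2(\delta)\lambda_L(z-m),\qquad\lambda_L(y)=\phi_{1/2}(y)\int_{-\sqrt L}^{\sqrt L}\phi(y-\vartheta)\,d\vartheta .$$

The function $\lambda_L$ is even, and $\chi_L=\min\{\int\lambda_L,\,2\int y^2\lambda_L\}$ tends to one. Put $a'_t=QQ_ta_t$. The first identity in (5) now yields

$$\chi_L\iint_{\mathcal T_n^2}\mathcal E(Qc,a';s,t)\,ds\,dt\le\Lambda+o(1). \tag{15}$$

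Because $QP_{s_0}=0$, we have $a'_t=Qa_t+O(\varepsilon M_n^{1/4})$ on $\mathcal T_n$.

By (3) and polarization, $\langle a_s,a_t\rangle\to J\langle A_s,A_t\rangle$. We can therefore identify $L^2(f)$ with $L^2(\mathbb R)$, by unitary maps depending on $n$, so that $\sup_t\|a_t-\sqrt JA_t\|\to0$. To see this, take a finite grid of nonzero points. The corresponding $A_t$ are linearly independent, since they have kinks at distinct points. Match the Gram-Schmidt bases of the two families and extend the map unitarily. Then refine the grid slowly, using that both curves are uniformly Lipschitz up to $O(\varepsilon)$.

By (14), replacing $a'$ by $\sqrt JQA$ changes the left side of (15) by $o(1)$. Redefine $c_t=0$ outside $\mathcal T_n$. Extending the integral to $[-L,L]^2$ then adds $o(1)$, by (14) and because the complement of $\mathcal T_n$ has measure $o(1)$. Lemma 4(b), applied to $Qc/\sqrt J$ with $\nu=r+1$, gives

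$$\Lambda\ge\chi_LJ\{16L\kappa_*-C_0(r+2)\}.$$

For large $L$ the right side is positive, whereas convergence of $\Delta_n/\varepsilon$ to zero in measure would give $\Lambda=0$. ∎
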